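# How Well Can the Regularized A3C Objective Be Maximized? A Sharp Threshold and an Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for asynchronous advantage actor-critic (A3C) and other policy gradient methods often rely on a regularizer: $\lambda$ times the KL divergence from a prior policy, averaged over a fixed prior distribution of states. These guarantees concern the unregularized return. We ask how well the regularized objective itself can be maximized, and answer this for tabular Markov decision processes.

Let $H=1/(1-\gamma)$. With a uniform initial distribution and uniform priors, which give the log barrier, additive error $\lambda\log H$ is achievable in polynomial time. For every discount factor, any smaller constant multiple of $\lambda$ is NP-hard to achieve once $\lambda$ is small. For general initial and prior state distributions, a water-filling formula gives the exact threshold.

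A3C does not attain this threshold: started from the uniform policy, it can be trapped at error $(1-o(1))\lambda H$. Adding one table, updated from samples that A3C already draws, yields an asynchronous algorithm that attains the threshold with polynomially many Markovian samples.

## 1 Introduction

A3C (Mnih et al., 2016) trains a shared policy with many workers that do not wait for each other. Shen, Zhang, Hong and Chen (2020) gave a finite-time analysis of a version that ascends

$$J_\lambda(\pi)=J(\pi)-\lambda\,\mathbb E_{s\sim\eta_p}\big[D_{KL}(\pi_p(\cdot|s)\,\|\,\pi(\cdot|s))\big].\tag{1}$$

Here $J$ is the normalized return, $\pi_p$ is a prior policy and $\eta_p$ is a prior state distribution. Uniform priors give the log barrier. Priors taken from demonstrations give a behavior cloning loss, in which case the penalty is part of what one wants to optimize.

Shen et al. show that A3C approaches stationarity for $J_\lambda$. For softmax policies and uniform priors, they deduce that the *unregularized* return is nearly optimal when $\lambda$ is small. This leaves three questions about (1) itself. **Q1)** How far from its maximum can A3C end up? **Q2)** How close can any efficient algorithm get? **Q3)** Can an asynchronous, model-free algorithm get that close?

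### 1.1 Related works

**Penalties at fixed states.** Agarwal et al. (2021) proved that approximate stationary points of the log-barrier objective have nearly optimal return. In the normalization of Shen et al., the error is $2\lambda H\|d_{\pi^*}/\eta\|_\infty$, where $\eta$ is the initial distribution and $d_{\pi^*}$ is the occupancy of an optimal policy. Zhang et al. (2021) use this result for REINFORCE, and Shen et al. use it for A3C. These guarantees do not compare the output with the maximizer of (1). Cesani et al. (2026) study the log barrier in bandits, and Zhao et al. (2026) study forward KL penalties in contextual bandits. In those settings the policy does not affect the state distribution, so the objective is concave in the policy.

**Objectives that are concave in the occupancy.** An entropy penalty charged along the policy's own trajectory admits dynamic programming and global convergence (Geist et al., 2019; Mei et al., 2020). General concave functions of the occupancy are also tractable (Hazan et al., 2019; Zhang et al., 2020). The correction used below, $D_{KL}(\eta_p\|d_\pi)$, is one of the exploration objectives of Hazan et al., and using its gradient as a reward is their idea. We show that a specific multiple of it gives an optimal approximation algorithm for (1).

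**Hardness of policy search.** NP-hardness is known for restricted policy classes (Vlassis et al., 2012; Banijamali et al., 2019) and for robust evaluation with coupled uncertainty (Wiesemann et al., 2013). In (1), all stationary policies are allowed and the penalty is convex and separable across states. Our reductions use the partition gadget that Feige (1998) used for maximum coverage.

### 1.2 This work

**Our contributions.**

**c1)** We determine the polynomial-time approximation threshold of (1). It is $\lambda\Gamma$, where

$$\Gamma:=\max_{\nu\in\Delta(\mathcal S)}\ \sum_s\eta_p(s)\log\Big(1+\frac{\gamma}{1-\gamma}\,\frac{\nu(s)}{\eta(s)}\Big).\tag{2}$$

When $\eta_p=\eta$, we have $\Gamma=\log H$. For the log barrier with a fixed number of actions, the threshold is asymptotic to $(1-1/|\mathcal A|)\lambda\log H$ as $H\to\infty$.

**c2)** For the log barrier, the limiting error of A3C is at most $\lambda(H-1+\log H)$, and it can be $(1-o(1))\lambda H$.

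**c3)** A3C with a learned visitation bonus attains the threshold. The guarantee holds for the last iterate, with high probability, under Markovian sampling and delays.

**Technical challenges.**

*A convex term in the occupancy.* Since $\log\pi(a|s)=\log d_\pi(s,a)-\log d_\pi(s)$, the objective contains the convex term $-\lambda\,\mathbb E_{\eta_p}\log d_\pi(s)$. It rewards avoiding states, because imitating the prior costs little at a state that is rarely visited. We show how much of this term it suffices to cancel.

*Matching the constant.* An exact lower bound needs two kinds of instances that are hard to tell apart. In one, some policy avoids almost all states. In the other, no policy can noticeably move the state distribution.

## 2 Preliminaries

### 2.1 Markov decision process and regularized objective

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ with $|\mathcal A|\ge2$, $|r(s,a)|\le1$ and $\gamma\in(0,1)$. Policies are stationary and logarithms are natural. The occupancy $d_\pi(s,a)=d_\pi(s)\pi(a|s)$ is the unique solution of

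$$d_\pi(s')=(1-\gamma)\eta(s')+\gamma\sum_{s,a}d_\pi(s,a)\mathcal P(s'|s,a).\tag{3}$$

The return is $J(\pi)=\sum_{s,a}d_\pi(s,a)r(s,a)$. Let $J^*$ and $J_\lambda^*$ be the maxima of $J$ and $J_\lambda$. The *error* of $\pi$ is $J_\lambda^*-J_\lambda(\pi)$.

We take $\lambda\in(0,1]$ and assume that $\eta,\eta_p,\pi_p$ have full support. Define

$$q:=1-\min_{s,a}\pi_p(a|s),\qquad M:=\max_s\frac{\eta_p(s)}{\eta(s)},\qquad Z:=\max_{s,a}\max\Big\{\frac1{\eta(s)},\frac1{\eta_p(s)\pi_p(a|s)}\Big\}.$$

Then $Z\ge\max\{M,|\mathcal S||\mathcal A|\}$. Jensen's inequality and the choice $\nu=\eta$ give

$$\log H\le\Gamma\le\log(1+\gamma HM).$$

In the *uniform setting*, $\eta,\eta_p,\pi_p$ are all uniform. There $q=1-1/|\mathcal A|$, $M=1$, $Z=|\mathcal S||\mathcal A|$ and $\Gamma=\log H$.

### 2.2 Policy gradient with a visitation bonus

We use softmax policies $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ with score $\psi_\theta=\nabla\log\pi_\theta$. For $c\in[0,q]$, define

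$$G_c(\theta):=J_\lambda(\theta)-c\lambda\,D_{KL}(\eta_p\|d_\theta),\qquad b_\theta(s):=\frac{\eta_p(s)}{d_\theta(s)}.$$

Let $V_\theta$ and $A_\theta$ be the unnormalized value and advantage functions of $\pi_\theta$ for the reward $r(s,a)+c\lambda b_\theta(s)$. The chain rule and the policy gradient theorem give

$$\frac{\partial G_c}{\partial\theta_{s,a}}=d_\theta(s,a)A_\theta(s,a)+\lambda\eta_p(s)\big(\pi_p(a|s)-\pi_\theta(a|s)\big).\tag{4}$$

## 3 Implementation of A3C with a Visitation Bonus

The shared memory holds $z=(\theta,\omega,b)$, where $\omega,b\in\mathbb R^{\mathcal S}$. We write $z_k$ for its content after $k$ writes, with $z_0=0$. Let $e_s$ be the unit vector of state $s$.

**Algorithm 1** (the loop run by each of $N$ workers). The worker keeps a critic state $s$ and an actor state $\hat s$, both initially drawn from $\eta$.

1. Read $(\theta,\omega,b)$.
2. Draw $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$. Set $s^+=s'$.
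3. Draw $\hat a\sim\pi_\theta(\cdot|\hat s)$ and $\hat s'\sim\mathcal P(\cdot|\hat s,\hat a)$. Set $\hat s^+=\hat s'$ with probability $\gamma$, and otherwise draw $\hat s^+\sim\eta$.
4. Draw $s^p\sim\eta_p$ and $a^p\sim\pi_p(\cdot|s^p)$.
5. With $\hat\delta(s,a,s'):=r(s,a)+c\lambda b(s)+\gamma\omega(s')-\omega(s)$, add the following increments to the shared memory:
$$\begin{aligned}
\text{to }\theta:&\quad\alpha\big[\hat\delta(\hat s,\hat a,\hat s')\psi_\theta(\hat s,\hat a)+\lambda\psi_\theta(s^p,a^p)\big],\\
\text{to }\omega:&\quad\beta\,\hat\delta(s,a,s')\,e_s,\\
\text{to }b:&\quad\beta\big[e_{s^p}-b(\hat s)e_{\hat s}\big].
\end{aligned}$$
6. Set $s\leftarrow s^+$ and $\hat s\leftarrow\hat s^+$.

**Algorithm flow.** Reads and writes are atomic, and each draw uses fresh randomness. The order in which workers act may depend on everything drawn so far.

**The extra table.** The entry $b(s)$ grows when the prior samples $s$ and decays when the actor visits $s$. The actor's chain has stationary distribution $d_\theta$, so $b$ tracks $b_\theta$. No density needs to be known.

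**Relation to A3C.** For $c=0$ the table $b$ has no effect. Algorithm 1 is then the Markovian version of the algorithm of Shen et al., with one-hot features and without the critic projection. Theorem 3 also covers the projected version.

## 4 Convergence Analysis and Its Limits

**Assumption 1.** At most $K_0$ writes occur between a worker's read and its write.

**Assumption 2.** There is a constant $T$ such that, for every $\theta$, the kernel $\mathcal K_\theta$ of the critic's chain has a stationary distribution $\mu_\theta$ with

$$\min_s\mu_\theta(s)\ge 1/T,\qquad\sum_{t\ge0}\max_s\|\mathcal K_\theta^t(s,\cdot)-\mu_\theta\|_1\le T.$$

Assumption 2 is the tabular form of the usual mixing and exploration conditions. It can always be enforced: if step 2 restarts in the same way as step 3, it holds in every MDP with $T=HZ$. Our proofs cover both versions of step 2.

### 4.1 Upper bounds

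For $c\in[0,q]$, set

$$\mathcal E_c:=q\lambda\Gamma+(q-c)\lambda\gamma HM.$$

**Theorem 1 (Stationary points).** Every stationary point of $G_c$ has error at most $\mathcal E_c$. Every stationary point of $G_q$ is a global maximizer of $G_q$.

**Theorem 2 (Last-iterate convergence).** Suppose Assumptions 1 and 2 hold. Run Algorithm 1 for $K$ writes, with $c\in[0,q]$, $\alpha=K^{-3/5}$, $\beta=K^{-2/5}$ and $N,K_0\le K^{1/5}$. There is $C=\mathrm{poly}(H,Z,T,1/\lambda)$ such that, if $K\ge C$, then with probability at least $1-CK\exp(-K^{1/10}/4)$,

$$J_\lambda^*-J_\lambda(\theta_K)\le\mathcal E_c+CK^{-1/10}.$$

If the MDP is given, a deterministic algorithm attains error $q\lambda\Gamma+\epsilon$ in time polynomial in the input size, $H$, $Z$, $1/\lambda$ and $1/\epsilon$.

The bound does not depend on $N$ in the stated range, so the $K$ samples can be divided among the workers. In the uniform setting, the limiting bound is $q\lambda\log H$ for $c=q$ and $q\lambda(H-1+\log H)$ for $c=0$.

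### 4.2 A3C can be trapped

The term linear in $H$ cannot be removed when $c=0$. Let $\mathrm{kl}$ be the binary KL divergence, and put

$$\kappa:=\big(\sqrt{|\mathcal A|}-1\big)\,\mathrm{kl}\big(|\mathcal A|^{-1},|\mathcal A|^{-1/2}\big).$$

We have $0<\kappa\le1$, and $\kappa\to1$ as $|\mathcal A|\to\infty$.

**Theorem 3 (Lower bound for A3C).** Let $|\mathcal S|,|\mathcal A|\ge2$, $H\ge3$ and $\lambda\le1/H$. There is an MDP in the uniform setting that satisfies Assumption 2 and has the following property. If Algorithm 1 is run as in Theorem 2 with $c=0$, then with probability tending to one as $K\to\infty$,

$$J_\lambda^*-J_\lambda(\theta_K)\ge\Big(1-\frac1{|\mathcal S|}\Big)\lambda\,(\kappa H-2\log H-3).$$

The same holds if $\omega$ is projected onto a centered Euclidean ball of radius at least $\sqrt{|\mathcal S|}(H+1)$.

**Remark 1 (Size of the loss).** Take $\lambda=1/H$, with $H$, $|\mathcal S|$ and $|\mathcal A|$ large. The rewards in Theorem 3 lie in $[0,1]$, and the error of A3C is close to $1$. With the bonus, the limiting error is below $(\log H)/H$. This does not contradict Shen et al., whose error term is vacuous at this value of $\lambda$.

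### 4.3 The approximation threshold

Fix a finite set $\mathcal I$ and positive rational distributions $\eta^0,\eta_p^0$ on it. An instance has *type* $(\eta^0,\eta_p^0)$ if, for some finite set $\mathcal Y$,

$$\mathcal S=\mathcal I\times\mathcal Y,\qquad\eta=\eta^0\otimes\mathrm{Unif}(\mathcal Y),\qquad\eta_p=\eta_p^0\otimes\mathrm{Unif}(\mathcal Y),$$

and $\pi_p$ is uniform. Fixing the type lets the state space grow while the relation between $\eta$ and $\eta_p$ stays the same. The type and $\gamma$ determine $M$, and by Jensen's inequality they determine $\Gamma$. The uniform setting is the case $|\mathcal I|=1$.

**Theorem 4 (Hardness at every discount factor).** Fix a type, a rational $\gamma\in(0,1)$, a rational $\lambda\le1/(HM)$ and $\epsilon>0$. There is a constant number of actions for which it is NP-hard to find a policy with error at most

$$\lambda\,(\Gamma-\lambda HM-\epsilon)$$

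on instances of that type with rewards in $\{-1,0\}$. In the uniform setting, the same holds for every rational $\lambda\in(0,1)$ with the error bound $\lambda\big(\log\frac1{1-\gamma+\gamma\lambda}-\epsilon\big)$.

**Corollary 1 (Sharp threshold).** Fix a type and a rational $\gamma$. For every fixed rational $\lambda$, error $\lambda\Gamma$ is achievable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, this statement is false with any smaller constant in place of $\Gamma$.

The first claim is Theorem 2 with $\epsilon=\lambda\Gamma/|\mathcal A|$. The second is Theorem 4 with $\lambda$ small.

Theorem 4 uses many actions, so $q$ is close to one. For long horizons, the factor $q$ is also optimal.

**Theorem 5 (Hardness for every action set).** Fix $|\mathcal A|\ge2$ and $\epsilon\in(0,1)$. For every rational $\gamma$ sufficiently close to one and every rational $\lambda\le1/H$, it is NP-hard in the uniform setting to find a policy with error at most

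$$(1-\epsilon)\Big(1-\frac1{|\mathcal A|}\Big)\lambda\log H.$$

## 5 Conclusions

The regularized A3C objective has an exact approximation threshold, given by (2). A3C can miss it by a factor of order $H/\log H$, and a visitation bonus with coefficient $q\lambda$ closes the gap.

The results are limited to tabular policies, and we have not optimized the rate $K^{-1/10}$. The lower bounds match as $\lambda\to0$ with many actions, or as $H\to\infty$ with a fixed action set. The exact constant when $\gamma$, $\lambda$ and $|\mathcal A|$ are all fixed remains open.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, N. Vlassis. Optimizing over a restricted policy class in MDPs. *AISTATS*, 2019.
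- V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. 2008.
- L. Cesani, M. Papini, M. Restelli. How log-barrier helps exploration in policy optimization. arXiv:2603.15001, 2026.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- V. Mnih et al. Asynchronous methods for deep reinforcement learning. *ICML*, 2016.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- H. Shen, K. Zhang, M. Hong, T. Chen. Towards understanding asynchronous advantage actor-critic: convergence and linear speedup. arXiv:2012.15511, 2020.
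- N. Vlassis, M. Littman, D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans. Comput. Theory*, 2012.
- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.
- J. Zhang, A. Koppel, A. Bedi, C. Szepesvári, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.
- J. Zhang, J. Kim, B. O'Donoghue, S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.
- Q. Zhao, K. Ji, H. Zhao, Q. Gu. Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214, 2026.

# Supplementary Material

Throughout, $C$ denotes a polynomial in $H,Z,T,1/\lambda$ that may change from line to line. We write $\mathcal O(\xi)$ for a quantity of norm at most $C\xi$.

## A Preliminary Lemmas

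### A.1 Occupancy bounds and smoothness

**Lemma 1.** For any policies $\pi,\pi'$, the ratio $x(s)=d_{\pi'}(s)/d_\pi(s)$ satisfies

$$\mathbb E_{\eta_p}[x-1]\le\gamma HM,\qquad\mathbb E_{\eta_p}[-\log x]\le\Gamma.$$

Moreover, $d_\theta\ge1/(HZ)$, and the maps $\theta\mapsto d_\theta,b_\theta,V_\theta,G_c,\nabla G_c$ are Lipschitz with constants polynomial in $H$ and $Z$.

*Proof.* By (3), $d_\pi=(1-\gamma)\eta+\gamma\nu$ and $d_{\pi'}=(1-\gamma)\eta+\gamma\nu'$ for some distributions $\nu,\nu'$. Hence

$$d_\pi\ge\frac1{HZ},\qquad x\le1+\gamma H\frac{\nu'}{\eta},\qquad \frac1x\le1+\gamma H\frac{\nu}{\eta}.$$

These give the three inequalities.

Let $P_\theta$ and $r_\theta$ be the state kernel and mean reward under $\pi_\theta$. Then

$$d_\theta=(1-\gamma)\eta(I-\gamma P_\theta)^{-1},\qquad V_\theta=(I-\gamma P_\theta)^{-1}(r_\theta+c\lambda b_\theta).$$

The first and second partial derivatives of $\pi_\theta$ and $\log\pi_\theta$ are bounded by absolute constants, and $\|(I-\gamma P_\theta)^{-1}\|_\infty=H$. Differentiating with $\partial X^{-1}=-X^{-1}(\partial X)X^{-1}$ and using $d_\theta\ge1/(HZ)$ gives the Lipschitz bounds. ∎

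We also use the performance difference lemma (Kakade and Langford, 2002). If $\pi$ has advantage function $\tilde A$ for a reward $\tilde r$, then

$$\sum_{s,a}\big(d_{\pi'}(s,a)-d_\pi(s,a)\big)\tilde r(s,a)=\sum_{s,a}d_{\pi'}(s,a)\tilde A(s,a).\tag{5}$$

For rewards in $[-1,0]$, advantages are at least $-H$. So mixing $\pi$ with another policy, with weight at most $\zeta$ at each state, lowers $J$ by at most $\zeta H$.

### A.2 Gradient domination

For $c\in[0,q]$, define

$$\Delta(\theta):=\sup G_c-G_c(\theta)-(q-c)\lambda(\gamma HM+\Gamma),\qquad C_0:=10H^2Z^2/\lambda.$$

**Lemma 2.** For every $\theta$,

$$J_\lambda^*-J_\lambda(\theta)\le\Delta(\theta)+\mathcal E_c,\qquad\min\{\Delta(\theta),1\}\le C_0\|\nabla G_c(\theta)\|_2.$$

*Proof.* Fix $\theta'$ and write

$$g=\nabla G_c(\theta),\qquad x(s)=\frac{d_{\theta'}(s)}{d_\theta(s)},\qquad y(s,a)=\frac{d_{\theta'}(s,a)}{d_\theta(s,a)}.$$

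Expectations below are over $s\sim\eta_p$ and $a\sim\pi_p(\cdot|s)$. By Lemma 1,

$$J_\lambda(\theta')-J_\lambda(\theta)=G_c(\theta')-G_c(\theta)-c\lambda\,\mathbb E\log x\le\sup G_c-G_c(\theta)+c\lambda\Gamma.$$

Every policy with finite $J_\lambda$ is a softmax policy, so the first claim follows.

For the second claim, note that $x(s)=\sum_a\pi_\theta(a|s)y(s,a)$. Multiply (4) by $y(s,a)$, sum, and apply (5):

$$\langle y,g\rangle=J(\theta')-J(\theta)+\lambda\,\mathbb E[y-1]-(1-c)\lambda\,\mathbb E[x-1].$$

Since $\pi_{\theta'}/\pi_\theta=y/x$, the definition of $G_c$ gives

$$G_c(\theta')-G_c(\theta)=J(\theta')-J(\theta)+\lambda\,\mathbb E\log y-(1-c)\lambda\,\mathbb E\log x.$$

Subtracting, with $h(t):=t-1-\log t$, we obtain

$$G_c(\theta')-G_c(\theta)=\langle y,g\rangle-\lambda\,\mathbb E\,h(y)+(1-c)\lambda\,\mathbb E\,h(x).$$

The function $h$ is convex and nonnegative, and $x(s)$ is an average of the values $y(s,a)$. Therefore

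$$\sum_a\pi_p(a|s)h(y(s,a))\ge(1-q)\max_a h(y(s,a))\ge(1-q)h(x(s)).$$

Lemma 1 gives $\mathbb E\,h(x)\le\gamma HM+\Gamma$. Hence

$$G_c(\theta')-G_c(\theta)\le\langle y,g\rangle+(q-c)\lambda(\gamma HM+\Gamma).\tag{6}$$

We may assume $C_0\|g\|_2\le1$, so that $\|g\|_\infty\le\lambda/(2Z)$. We have $b_\theta\le HZ$ and $|A_\theta|\le4H^2Z$. Also $\eta_p(s)\pi_\theta(a|s)=b_\theta(s)d_\theta(s,a)$. Thus (4) implies

$$\frac\lambda{2Z}\le\lambda\eta_p(s)\pi_p(a|s)-g_{s,a}\le5H^2Z\,d_\theta(s,a).$$

So $d_\theta(s,a)\ge1/C_0$ and $\langle y,g\rangle\le C_0\|g\|_2$. Taking the supremum over $\theta'$ in (6) proves the second claim. ∎

### A.3 The partition gadget

A *Label Cover* instance consists of a biregular bipartite graph $(U,V,E)$, label sets $L,L'$, and a map $\sigma_e:L\to L'$ for each edge. Labelings $\ell:U\to L$ and $\ell':V\to L'$ satisfy the edge $e=(u,v)$ if $\sigma_e(\ell(u))=\ell'(v)$.

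We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\delta>0$ there are fixed sets $L,L'$ for which it is NP-hard to distinguish two cases.

- **YES:** some labeling satisfies every edge.
- **NO:** every labeling satisfies at most a $\delta$ fraction of the edges.

Fix an integer $n\ge2$ and let $\Omega=V\times[n]^{L'}$. For $u\in U$ and $a\in L\cup\{\bot\}$, define a distribution $Q(\cdot|u,a)$ on $\Omega$ as follows. Choose a uniform edge $e=(u,v)$ at $u$. Choose $y\in[n]^{L'}$ uniformly, conditioned on $y_{\sigma_e(a)}=1$ if $a\ne\bot$. Output $(v,y)$.

Given distributions $\varrho(\cdot|u)$ on $L\cup\{\bot\}$, consider the mixture $|U|^{-1}\sum_{u,a}\varrho(a|u)Q(\cdot|u,a)$. Let $\phi_\varrho$ be its density with respect to the uniform distribution on $\Omega$.

**Lemma 3.** In the NO case, every $\phi_\varrho$ has mean $1$ and variance at most $n\delta$.

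In the YES case, there are a labeling $\ell$ and a set $\Omega^*\subset\Omega$ of measure $1/n$ with the following property. If $\varrho(\bot|u)=t$ and $\varrho(\ell(u)|u)=1-t$ for all $u$, then $\phi_\varrho=t+(1-t)n\mathbf 1_{\Omega^*}$.

*Proof.* By biregularity, the edge $e$ and the vertex $v$ are each uniform. Conditionally on $v$, let $p_v(\bot)$ be the probability that $a=\bot$, and let $p_v(j)$ be the probability that $a\in L$ and $\sigma_e(a)=j$. Then

$$\phi_\varrho(v,y)=p_v(\bot)+n\sum_{j\in L'}p_v(j)\mathbf 1\{y_j=1\}.$$

For each $v$, this has mean $1$ and variance $(n-1)\sum_jp_v(j)^2\le n\max_jp_v(j)$.

Label each $v$ with a maximizing $j$. Label each $u$ randomly according to $\varrho(\cdot|u)$, replacing $\bot$ by any label. The expected fraction of satisfied edges is at least $\mathbb E_v\max_jp_v(j)$. In the NO case this quantity is therefore at most $\delta$.

In the YES case, take a satisfying pair $(\ell,\ell')$ and set $\Omega^*=\{(v,y):y_{\ell'(v)}=1\}$. ∎

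## B Proof of Main Theorems

### B.1 Proof of Theorem 1

At a stationary point, Lemma 2 gives $\Delta(\theta)\le0$, so the error is at most $\mathcal E_c$. For $c=q$, the inequality $\Delta(\theta)\le0$ says that $\theta$ maximizes $G_q$. ∎

### B.2 Proof of Theorem 2

Set

$$\xi=K^{-1/10},\quad B=\lceil K^{3/10}\rceil,\quad\bar\alpha=\alpha B\in[\xi^3,2\xi^3],\quad j_0=2\lceil\xi^{-2}\rceil,\quad\vartheta_j=\theta_{jB}.$$

Lemma 4 in Section C shows that, with the stated probability, $\|\vartheta_{j_0}\|_2\le C\xi$ and

$$\vartheta_{j+1}=\vartheta_j+\bar\alpha\big(\nabla G_c(\vartheta_j)+\varepsilon_j\big),\qquad\|\varepsilon_j\|_2\le C_1\xi,\qquad j_0\le j<\lfloor K/B\rfloor.\tag{7}$$

Here $C_1\ge1$ is polynomial. The final incomplete block moves $\theta$ by at most $C\xi^3$.

For $K\ge C$, the step $\bar\alpha$ is at most the inverse Lipschitz constant of $\nabla G_c$. Smoothness and the identity $2\langle g,g+\varepsilon\rangle-\|g+\varepsilon\|_2^2=\|g\|_2^2-\|\varepsilon\|_2^2$ then give

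$$\Delta(\vartheta_{j+1})\le\Delta(\vartheta_j)-\frac{\bar\alpha}2\big(\|\nabla G_c(\vartheta_j)\|_2^2-C_1^2\xi^2\big).\tag{8}$$

Let $\tau=2C_0C_1\xi$, which is at most $1$ for $K\ge C$. If $\Delta(\vartheta_j)\ge\tau$, Lemma 2 gives $\|\nabla G_c(\vartheta_j)\|_2\ge2C_1\xi$, so $\Delta$ decreases by at least $\xi^5$. Otherwise $\Delta$ increases by at most $\tau$.

Since $G_c\le1$ and $G_c(0)\ge-1-\log|\mathcal A|-\log(HZ)$, we have $\Delta(\vartheta_{j_0})\le C$. There are at least $\xi^{-7}/4$ steps in (7). Thus, for $K\ge C$, the sequence $\Delta(\vartheta_j)$ falls below $\tau$ and then stays at most $2\tau$. It follows that $\Delta(\theta_K)\le C\xi$, and Lemma 2 gives the claimed bound.

If the MDP is given, run (7) from $0$ with $c=q$ and $\bar\alpha=\xi^3$ for $\lceil\xi^{-7}\rceil$ steps, where $\xi=\min\{\epsilon,1\}/C$. Each gradient (4) can be computed to accuracy $\xi$ by solving two linear systems. The same argument gives error at most $q\lambda\Gamma+\epsilon$, and $T$ plays no role. ∎

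### B.3 Proof of Theorem 3

Let $\bar p=|\mathcal A|^{-1/2}$. Then

$$\frac{\kappa\bar p}{1-\bar p}=\mathrm{kl}(\bar p^2,\bar p)=\bar p^2\log\bar p+(1-\bar p^2)\log(1+\bar p)\le\bar p.\tag{9}$$

This formula also verifies the stated properties of $\kappa$.

**The MDP.** Define a kernel $\mathcal P^0$ and rewards as follows. State $0$ is absorbing and has reward $0$. At every other state, action $1$ stays in place and earns $\kappa\lambda(H-1)\le1$. All other actions earn $0$ and lead to state $0$.

Put $\gamma'=1-1/(H-1)<\gamma$ and

$$\mathcal P=\frac{\gamma'}\gamma\mathcal P^0+\Big(1-\frac{\gamma'}\gamma\Big)\eta.$$

Every transition is uniform with a fixed positive probability, so Assumption 2 holds.

For $s\ne0$, write $p_s=\pi_\theta(1|s)$. Equation (3) gives $d_\theta(s)=(1-\gamma')/(|\mathcal S|(1-\gamma'p_s))$. Hence

$$J_\lambda(\theta)=\frac\lambda{|\mathcal S|}\Big[\sum_{s\ne0}\Phi(\theta_{s,\cdot})-D_{KL}(\pi_p\|\pi_\theta(\cdot|0))\Big],$$

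where

$$\Phi(\theta_{s,\cdot}):=\frac{\kappa p_s}{1-\gamma'p_s}-D_{KL}(\pi_p\|\pi_\theta(\cdot|s)).$$

By (9) and the data processing inequality, $\Phi\le1$ when $p_s\le\bar p$, and $\Phi\le0$ when $p_s=\bar p$. At $\theta=0$ we have $p_s<\bar p$ and $\Phi>0$.

**The iterates do not cross $\bar p$.** The function $\Phi$ is smooth, and both $\Phi$ and $\nabla\Phi$ are Lipschitz. It is invariant under adding a constant to all logits, and its superlevel sets are compact modulo this shift. By Sard's theorem, it has a regular value $v\in(0,\Phi(0))$. By compactness, $\|\nabla\Phi\|_2$ is bounded away from zero on $\{v\le\Phi\le v'\}$ for some $v'>v$.

Work on the event of Lemma 4 with $K$ large, and fix $s\ne0$. At block $j_0$ we have $\Phi\ge v$ and $p_s<\bar p$. By (7), each later block changes $\theta_{s,\cdot}$ by

$$\bar\alpha\big(\lambda|\mathcal S|^{-1}\nabla\Phi+\mathcal O(\xi)\big).$$

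If $\Phi\in[v,v']$, this step increases $\Phi$, by the calculation used for (8). If $\Phi>v'$, the step is too short to bring $\Phi$ below $v$. So $\Phi\ge v$ at every later block boundary.

Consequently $\Phi\ge v/2>0$ on the segments joining these boundaries, and on the final segment to $\theta_K$. This path cannot meet $\{p_s=\bar p\}$. Hence $J_\lambda(\theta_K)\le\lambda(1-1/|\mathcal S|)$.

**A better policy.** At each $s\ne0$, take $p_s=1-(H-1)^{-2}$ and spread the remaining probability uniformly. Use $\pi_p$ at state $0$. Then

$$\frac{p_s}{1-\gamma'p_s}\ge\frac{1-(H-1)^{-2}}{(H-1)^{-1}+(H-1)^{-2}}=H-2.$$

Since $p_s\ge1/|\mathcal A|$, the KL term is at most $\log\frac1{1-p_s}\le2\log H$. Thus $\Phi\ge\kappa H-2-2\log H$, which proves the bound.

Finally, Lemma 4 gives $\|\omega_k\|_\infty\le H+1$ on the same event. The projection in the statement is therefore never active. ∎

### B.4 Proof of Theorem 4

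For a rational distribution $\nu$ on $\mathcal I$ and $t\ge0$, define

$$F_i(t)=\frac{(1-\gamma)\eta^0(i)+\gamma\nu(i)t}{\eta_p^0(i)},\qquad\Psi(t)=\sum_i\eta_p^0(i)\log F_i(t).$$

The function $\Psi$ is increasing, $\Psi(n)/n\to0$, and $|\Psi''|\le D$ on $[0,\infty)$ for a constant $D$.

We prove the following claim: *if $F_i(\lambda)\ge\lambda$ for all $i$, then every fixed error smaller than $\lambda(\Psi(1)-\Psi(\lambda))$ is NP-hard to achieve.*

The claim implies the theorem. If $\lambda\le1/(HM)$, its hypothesis holds for every $\nu$. By (2), we can choose $\nu$ with $\Psi(1)-\Psi(0)>\Gamma-\epsilon$. Since $\Psi'\le HM$, we also have $\Psi(\lambda)-\Psi(0)\le\lambda HM$. In the uniform setting, $F(t)=1-\gamma+\gamma t$, and the hypothesis holds for every $\lambda<1$.

**The MDP.** Take a Label Cover instance and the gadget of Section A.3. Let $\mathcal S=\mathcal I\times U\times\Omega$ and $\mathcal A\supset L$, and put $\zeta=|L|/|\mathcal A|$.

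Actions in $L$ have reward $0$. The other actions, called *costly*, have reward $-1$ and are treated as $\bot$. From state $(i,u,w)$ under action $a$, the next state has independent coordinates

$$i'\sim\nu,\qquad u'\sim\mathrm{Unif}(U),\qquad w'\sim Q(\cdot|u,a).$$

For any policy $\pi$, the $u$-marginal of $d_\pi$ is uniform. Let $\varrho(\cdot|u)$ be the conditional law of the action given $u$ under $d_\pi$, with costly actions merged into $\bot$. By (3),

$$f(s):=\frac{d_\pi(s)}{\eta_p(s)}=F_i(\phi_\varrho(w))\qquad\text{for }s=(i,u,w).\tag{10}$$

If $p(s)$ is the probability of a costly action at $s$, then $J(\pi)=-\mathbb E_{\eta_p}[fp]$. Below, $o(1)$ tends to zero as $\zeta\to0$, uniformly over Label Cover instances and policies.

**NO case.** Let $\mathrm{Ent}$ be the binary entropy. By data processing,

$$D_{KL}(\pi_p\|\pi(\cdot|s))\ge\mathrm{kl}(1-\zeta,p(s))\ge-(1-\zeta)\log p(s)-\mathrm{Ent}(\zeta).$$

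Put $\lambda'=(1-\zeta)\lambda$. The inequality $-t+\lambda'\log t\le\lambda'(\log\lambda'-1)$, applied with $t=f(s)p(s)$, gives

$$-f(s)p(s)-\lambda D_{KL}(\pi_p\|\pi(\cdot|s))\le\lambda'\Big(\log\frac{\lambda'}{f(s)}-1\Big)+\lambda\,\mathrm{Ent}(\zeta).\tag{11}$$

By (10), Lemma 3 and Taylor's theorem,

$$\mathbb E_{\eta_p}\log f=\mathbb E_w\Psi(\phi_\varrho(w))\ge\Psi(1)-Dn\delta.$$

Averaging (11) over $\eta_p$ therefore yields

$$J_\lambda^*/\lambda\le\log\lambda-1-\Psi(1)+Dn\delta+o(1).\tag{12}$$

**YES case.** Define

$$\phi^*=\lambda+(1-\lambda)n\mathbf 1_{\Omega^*},\qquad f^*(i,u,w)=F_i(\phi^*(w)),\qquad p=\lambda/f^*.$$

The hypothesis of the claim gives $p\le1$. Let $\pi^0$ play a uniform costly action with probability $p(s)$, and play $\ell(u)$ otherwise.

The measure $f^*\eta_p$ is a probability distribution under which $u$ is uniform and independent of $(i,w)$. Under this distribution and $\pi^0$, a costly action has conditional probability $\mathbb E_{\eta_p}[f^*p]=\lambda$ given any $u$. By Lemma 3, $f^*\eta_p$ solves (3). It is therefore the occupancy of $\pi^0$, and $J(\pi^0)=-\lambda$.

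Now let $\pi=(1-\zeta)\pi^0+\zeta\pi_p$. By (5), $J(\pi)\ge-\lambda-\zeta H$. The ratio $\pi_p/\pi$ is at most $1/p$ on costly actions and at most $1/\zeta$ on labels. Thus

$$D_{KL}(\pi_p\|\pi(\cdot|s))\le\log\frac{f^*(s)}\lambda+\zeta\log\frac1\zeta.$$

It follows that

$$J_\lambda^*/\lambda\ge\log\lambda-1-\Big(1-\frac1n\Big)\Psi(\lambda)-\frac{\Psi(n)}n-o(1).\tag{13}$$

**Choice of constants.** Choose $n$ large, then $\delta$ small, and then $|\mathcal A|$ large. The gap between (13) and (12) becomes arbitrarily close to $\Psi(1)-\Psi(\lambda)$. These choices do not depend on the Label Cover instance, so the MDP has polynomial size.

The value $J_\lambda$ of a given policy can be computed to any fixed precision in polynomial time. A policy whose error is below $\lambda$ times the gap, by a fixed margin, therefore distinguishes YES from NO. ∎

### B.5 Proof of Theorem 5

Choose $n\ge10/\epsilon$ and $\delta=n^{-2}$. Fix $m\ge1$ and a surjection $\mathcal A^m\to L$. These choices do not depend on $\gamma$ or $\lambda$.

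**The MDP.** The *main states* are $R$ copies of $\Omega$. The *auxiliary states* are pairs consisting of a vertex $u\in U$ and a word over $\mathcal A$ of length less than $m$.

At a main state, action $1$ has reward $0$ and the other actions have reward $-1$. Every action leads to a uniform $u$ with the empty word.

At an auxiliary state, the reward is $0$ and the action is appended to the word. When the word reaches length $m$, it is decoded to a label $a$. The process then moves to a uniform copy of $w\sim Q(\cdot|u,a)$.

A polynomially large $R$ makes the fraction $\iota$ of auxiliary states smaller than any prescribed constant. Below, $o(1)$ refers to $\iota\to0$.

**NO case.** A policy determines the law $\varrho(\cdot|u)$ of the decoded label. A trajectory started at a uniform main state returns to the main states every $m+1$ steps, each time with density $\phi_\varrho$. So on main states, $f=d_\pi/\eta$ satisfies

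$$f\ge(1-\gamma)\Big(1+\phi_\varrho\sum_{t\ge1}\gamma^{t(m+1)}\Big)\ge\max\Big\{\frac1H,\frac{\min\{\phi_\varrho,1\}}{m+1}\Big\}.$$

By Lemma 3 and Chebyshev's inequality, $\phi_\varrho<1/2$ on at most a $4/n$ fraction of $\Omega$. The average of $-\log f$ over main states is thus at most $(4/n)\log H+\log(2m+2)$.

Apply (11) with $\zeta=1/|\mathcal A|$. Its right side is at most $q\lambda\log(\lambda/f)+\lambda$. Auxiliary states contribute at most zero to $J_\lambda$. Hence

$$J_\lambda^*/\lambda\le q\log\lambda+\frac{4q}n\log H+\log(2m+2)+1+o(1).$$

**YES case.** Let $\pi^0$ spell a word for $\ell(u)$. At main states, let it spread total probability $p$ uniformly over the actions with reward $-1$. Take $p=\lambda/2$ on copies of $\Omega^*$, and $p=\lambda H/2\le1/2$ elsewhere.

If a trajectory starts at a main state, all its later main states are copies of points in $\Omega^*$. Therefore

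$$J(\pi^0)\ge-(1-\gamma)\frac{\lambda H}2-\frac\lambda2-\iota=-\lambda-\iota.$$

At auxiliary states only, mix in $\pi_p$ with weight $\lambda/H$. By (5), this lowers $J$ by at most $\lambda$. The KL term at an auxiliary state is then at most $\log(H/\lambda)$. At a main state it is $\mathrm{kl}(q,p)\le q\log(1/p)+(1-q)\log2$. Hence

$$J_\lambda^*/\lambda\ge q\log\lambda+\Big(1-\frac1n\Big)q\log H-3-o(1).$$

The gap between the two cases is at least

$$\lambda\big[(1-5/n)\,q\log H-\log(2m+2)-4-o(1)\big].$$

For large $H$ and small $\iota$, this exceeds $(1-\epsilon)q\lambda\log H$. We conclude as in Section B.4. ∎

## C Supporting Lemma for Theorems 2 and 3

The following is a finite-time form of the ODE method (Borkar, 2008). We use the notation of Section B.2 and put $\bar\beta=\beta B\in[\xi,2\xi]$.

**Lemma 4.** Under the conditions of Theorem 2, the following hold together with probability at least $1-CK\exp(-K^{1/10}/4)$.

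1. Every write moves $\theta$ by at most $C\alpha$. In particular, $\|\vartheta_{j_0}\|_2\le C\xi$.
2. Recursion (7) holds.
3. If $c=0$, then $\|\omega_k\|_\infty\le H+1$ for all $k\le K$.

*Proof.* **Step 1: concentration of counts.** Call the draws of steps 2–4 of Algorithm 1 a *sample*, and number the samples in the order in which they are drawn. A sample has three components: $(s,a,s',s^+)$, $(\hat s,\hat a,\hat s',\hat s^+)$ and $(s^p,a^p)$.

Fix a component and one of its at most $C$ possible values. Let $Y_i$ be the indicator that sample $i$ takes this value, minus the conditional probability of that event just before the draw. The $Y_i$ are martingale differences bounded by $1$. By Azuma's inequality and a union bound, with the stated probability,

$$\Big|\sum_{i=k+1}^{k+B}Y_i\Big|\le K^{1/5}$$

for every component, every value and every complete block starting at $k=jB$. The rest of the proof is deterministic on this event.

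Let $W_k$ be the set of indices of the first $k$ samples *written*. Each worker holds at most one unwritten sample, so $W_k\subset[k+N]$. Thus $W_k$ differs from $[k]$ in at most $2N$ indices. The set $I=W_{k+B}\setminus W_k$ of samples written in a block therefore satisfies

$$\frac1B\Big|\sum_{i\in I}Y_i\Big|\le\frac{K^{1/5}+4N}B\le5\xi.\tag{14}$$

**Step 2: the effect of one block.** Let

$$\mathcal Z=\{z:\|b\|_\infty\le3HZ,\ \|\omega\|_\infty\le6H^2Z\}.$$

On $\mathcal Z$, the update directions are bounded by $C$ and are $C$-Lipschitz in $z$. Assume inductively that all iterates up to $k=jB$ lie in $\mathcal Z$ and that

$$\|b_k\|_\infty\le2HZ,\qquad\|\omega_k\|_\infty\le5H^2Z.\tag{15}$$

Each write is computed from an earlier iterate. So, by induction over the writes, the next $B$ of them move $z$ by at most $C\beta B\le1$, and the iterates stay in $\mathcal Z$. Every parameter read for a sample in $I$ is within $C\beta(B+K_0)=\mathcal O(\xi)$ of $z_k$.

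Write $\theta=\theta_k$. Consider either chain, and denote its kernel by $\mathcal K_\theta$ and its stationary distribution by $\mu$. Let $\hat\nu$ be the empirical law of its current state over $I$. By (14), the empirical law of the whole component is within $\mathcal O(\xi)$ of the law of one step from $\hat\nu$ under $\pi_\theta$. In particular, the empirical law of the next state is $\hat\nu\mathcal K_\theta+\mathcal O(\xi)$.

Each worker's samples in $I$ are consecutive steps of its chain. The empirical laws of the current and next states thus differ by at most $2N/B\le2\xi$ in $\ell_1$. Hence $\hat\nu-\hat\nu\mathcal K_\theta=\mathcal O(\xi)$, and

$$\hat\nu-\mu=\sum_{t\ge0}(\hat\nu-\hat\nu\mathcal K_\theta)\mathcal K_\theta^t=\mathcal O(\xi).$$

The last step uses that $\hat\nu-\hat\nu\mathcal K_\theta$ sums to zero, together with mixing. For the critic, mixing is Assumption 2. For the actor, $\mu=d_\theta$ and restarts contract $\ell_1$ distances by $\gamma$.

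Replacing each parameter read by $z_k$ and summing the increments now gives

$$b_{k+B}(s)=b_k(s)+\bar\beta\,d_\theta(s)\big[b_\theta(s)-b_k(s)+\mathcal O(\xi)\big],\tag{16}$$

$$\omega_{k+B}(s)=\omega_k(s)+\bar\beta\,\mu_\theta(s)\big[(r_\theta+c\lambda b_k+\gamma P_\theta\omega_k-\omega_k)(s)+\mathcal O(\xi)\big].\tag{17}$$

Here we used $d_\theta,\mu_\theta\ge1/C$. By (4), the mean actor direction equals $\nabla G_c(\theta)$ when $b=b_\theta$ and $\omega=V_\theta$. Therefore

$$\theta_{k+B}=\theta+\bar\alpha\big[\nabla G_c(\theta)+\mathcal O(\xi+E_j+E_j')\big],\tag{18}$$

where $E_j=\|b_k-b_\theta\|_\infty$ and $E_j'=\|\omega_k-V_\theta\|_\infty$.

**Step 3: boundedness.** Take $K\ge C$, so that the error terms in (16) and (17) are at most $(1-\gamma)/2$.

By (16), $b_{k+B}(s)$ is a convex combination of $b_k(s)$ and a number of modulus at most $HZ+1\le2HZ$. By (17), $\omega_{k+B}(s)$ is a convex combination of $\omega_k(s)$ and a number of modulus at most $2+2HZ+5\gamma H^2Z\le5H^2Z$. This proves (15) for the next block and closes the induction. Claim 1 follows.

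If $c=0$, the same argument preserves $\|\omega\|_\infty\le H+1/2$ at block boundaries, because

$$1+\gamma(H+1/2)+(1-\gamma)/2=H+1/2.$$

Movement within a block is at most $C\xi\le1/2$, which proves claim 3.

**Step 4: tracking.** By Lemma 1, the targets $b_\theta$ and $V_\theta$ move by at most $C\xi^3$ per block. Since $\gamma P_\theta$ contracts the sup norm, (16) and (17) imply

$$E_{j+1}\le(1-\xi/C)E_j+C\xi^2,\qquad E'_{j+1}\le(1-\xi/C)E'_j+C\xi(E_j+\xi).$$

Both errors are always at most $C$. The first recursion gives $E_j\le Ce^{-j\xi/C}+C\xi$, which is $\mathcal O(\xi)$ for $j\ge j_0/2$. Starting the second recursion at $j_0/2$ then gives $E_j'=\mathcal O(\xi)$ for $j\ge j_0$. Substituting into (18) proves claim 2. ∎
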